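# Size–Approximation Trade-offs for One-Round Distributed Balanced Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted balanced $k$-center problem when every machine sends one batch of elements to a central machine, and no machine sees distances to elements that it does not hold. Let $H$ bound the half-coverage constant of the metric space, let $L$ be the capacity, and put $\delta_0=2$ and $\delta_t=2^{-t}$ for $t\ge1$. With unrestricted running time, factor $1+3\delta_t$ is achieved deterministically with $2H^tk$ elements per machine, and factor $1+2\delta_t$ is achieved with randomization and $O(H^tk^2\log^4(2kL))$ elements. We prove that both factors are exactly optimal: for $k\ge19$ and $H\ge64$, neither can be improved even with $H^{t+1}k/1500$ elements. In general metrics the optimal factors are thus 7 and 5, and randomization does not beat 7 with $O(k)$ elements. For deterministic polynomial-time algorithms in general metrics, we reduce the factor from 49 to 14. For such algorithms with polynomially sublinear batches, a factor below 8 implies P = NP, and a factor below 11 gives a 2-approximation for the centralized problem with unit demands.

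## 1 Introduction

In the *weighted balanced $k$-center* problem, elements of a metric space carry demands, which must be served by $k$ centers of capacity $L$. The goal is to keep the longest service distance small. When the input is spread over several machines, the usual approach has each machine send a few representatives to a central machine, which then chooses the centers.

Mirjalali and Zarrabi-Zadeh [12] analyzed this approach with $k$ representatives per machine. Given a centralized $\beta$-approximation, their deterministic algorithm has factor $9\beta+4$, which is 49 for $\beta=5$. They also introduced the *half-coverage constant* $H$ of a metric space, and showed that $H^tk$ representatives give factor $\beta+(8\beta+4)/2^t$. We ask how far this trade-off can be improved, by their method or by any other one-round method.

**Related Work.** The centralized factor 5 is due to Khuller and Sussmann [10]. Factor 2 is possible in time $k^{O(k)}n^{O(1)}$ [7]. Bateni *et al.* [2] obtained the earlier distributed factor $32\beta$ with a variant of composable coresets [8]. Any bounded factor requires $\Omega(mk)$ communication among $m$ machines [4, 12]. Recent coresets for capacitated clustering [13] concern sum objectives, where a small part of the demand may travel far.

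Without capacities, Malkomes *et al.* [11] achieve factor 4 in one round, and factor $2+\varepsilon$ is possible in doubling metrics [1, 3]. Chiplunkar *et al.* [5] proved that 4 is optimal for algorithms that send input elements. This is the strongest earlier lower bound on the factor that we know for our problem. We borrow their idea of hiding important elements among others that look the same locally.

**Our Results.** The *size* of an algorithm is the number of elements that each machine may send. The table gives the optimal factors when running time is unrestricted. The lower bounds assume $k\ge19$ and $H\ge64$, and use unit demands and four machines.

| | Factor | Sufficient size | No better factor up to size |
|---|---|---|---|
| Deterministic | $1+3\delta_t=7,\frac52,\frac74,\dots$ | $2H^tk$ | $H^{t+1}k/1500$ |
| Randomized | $1+2\delta_t=5,2,\frac32,\dots$ | $O(H^tk^2\log^4(2kL))$ | $H^{t+1}k/1500$ |

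Thus, for large $H$, the optimal factor is constant over long ranges of sizes. The case $t=0$ covers general metrics, where beating 7 deterministically, or 5 with randomization, needs size $\Omega(n)$. We prove three further results.

- Randomized algorithms need size $\Omega(k\log k)$ to beat 7. Hence 7 is the optimal factor at the $O(mk)$ communication of [12], with or without randomization.
- If a deterministic coreset is passed to an arbitrary $\beta$-approximation, as in [12], the best guarantee is $\beta+(2\beta+1)\delta_t$. In general metrics, $9\beta+4$ can thus be lowered to $5\beta+2$ and no further.
- In general metrics, there is a deterministic polynomial-time 14-approximation of size $k$. For deterministic polynomial-time algorithms of size $(km)^{O(1)}n^{1-\varepsilon}$, a factor below 8 implies P = NP. A factor below 11 would improve the centralized factor of [10] from 5 to 2.

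Our lower bounds allow unlimited side messages, but assume that the metric is accessed only through distances. They do not address algorithms that use coordinates in a fixed, known space.

Section 2 defines the model. Section 3 proves the unconditional lower bounds, and Section 4 matches them. Section 5 treats polynomial time.

## 2 Preliminaries

An instance consists of a set $S$ of $n$ elements in a metric space, positive integer demands $w(x)$, and integers $k$ and $L$ with $w(S)\le kL$. A *clustering* chooses $k$ centers from $S$, with repetition allowed. It assigns each unit of demand to a center, with at most $L$ units per center. Its *cost* is the largest distance between a unit and its center. We write $R$ for the optimal cost.

Let $\mathrm{OPT}(Z,j)$ be the least radius for which $j$ balls centered in $Z$ cover $Z$.

**Definition 1 ([12]).** *A metric space has half-coverage constant at most $H$ if $\mathrm{OPT}(Z,Hj)\le\frac12\mathrm{OPT}(Z,j)$ for every finite subset $Z$ and every $j$.*

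It suffices to check $j=1$, since each cluster can be treated separately. We take $H$ to be an integer.

**Definition 2.** *In a* one-round algorithm of size $s$, *machine $i$ sees the parameters, and the names, demands and pairwise distances of its part $S_i$ of $S$. It sends at most $s$ of its elements and an arbitrary string. The central machine sees the strings and all distances between sent elements. It names $k$ centers and sends a reply, after which each machine assigns its own demand.*

A randomized algorithm may use shared coins, and must achieve its factor with probability at least $2/3$ on every instance. In the lower bounds, the named centers need not have been sent, and we charge only the cost of the best assignment to them.

Throughout, $t\ge0$ is an integer, and

$$(\delta,K)=\begin{cases}(2,\;k)&\text{if }t=0,\\(2^{-t},\;2H^tk)&\text{if }t\ge1.\end{cases}$$

Upper bounds with $t\ge1$ assume half-coverage constant at most $H$. Those with $t=0$ hold in every metric space.

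## 3 Lower Bounds

We construct a gadget that normally needs five centers, but needs only four if it contains certain special elements. The central machine will be unable to tell which gadget contains them.

Let $H\ge64$, $h=\lfloor H/4\rfloor$ and $N=hH^t$. Then $N\ge16$ and $N\ge H^{t+1}/5$. Let $\Omega$ be the set of strings $(i_0,\dots,i_t)\in[h]\times[H]^t$. If $t=0$, distinct strings are at distance 2. If $t\ge1$, strings that first differ in position $j$ are at distance $2^{-j}$. This is a metric whose nonzero distances lie in $[\delta,2]$.

Fix an integer $g$ with $1\le g\le N/4$, and put $L=N+1-g$. A *gadget* has three *zones*, numbered 0, 1 and 2. Each zone consists of a *block* and one more element, its *hub*. Blocks 1 and 2 are copies of $\Omega$, and block 0 is a copy of $L-1$ strings of $\Omega$. All demands are 1.

Every element $x$ has a *level* $u(x)$. Hubs have level $3/2$. Block elements have levels in $\{0,1,2\}$, and levels within a block differ by at most 1. The levels determine the remaining distances:

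- A hub is at distance $1+\delta$ from the level-0 elements of its block, and at distance 1 from the other elements of its block.
- Elements $x,y$ of different zones are at distance $\eta(x)+\eta(y)$. Here $\eta(x)=\delta u(x)$ in zone 0, and $\eta(x)=1+\delta u(x)$ in zones 1 and 2.

An instance consists of *components* numbered $1,2,\dots$, each a gadget or a single element. Elements of components $i<j$ are at distance $10\cdot2^j$. Three machines hold the blocks numbered 0, 1 and 2, respectively, and a fourth holds everything else. No machine's input depends on the levels, so neither does its message.

**Lemma 1.** *For every choice of levels, these distances form a metric with half-coverage constant at most $H$.*

*Proof.* Inside a zone, block distances lie in $[\delta,2]$ and hub distances lie in $[1,1+\delta]$, so the triangle inequality holds. It also holds for elements of three different zones, since $\eta\ge0$. If $x,x'$ share a zone and $y$ lies in another, we need

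$$\delta\,|u(x)-u(x')|\le d(x,x')\le d(x,y)+d(y,x').$$

For two block elements, the left side is at most $\delta$ and the right side is at least 2. If $x$ is a hub, the right side is at least $2+3\delta/2$. The left side is then $\delta/2\le1$ when $u(x')\ge1$, and $3\delta/2\le1+\delta$ when $u(x')=0$. A gadget has diameter at most $2+4\delta\le10$, so triangles meeting several components are also valid.

Now let $r=\mathrm{OPT}(Z,1)>0$. We split $Z$ into at most $H$ parts of diameter at most $r/2$.

- If $Z$ meets several components, the last being $j$, then $r=10\cdot2^j$. We separate component $j$ from the rest.
- If $Z$ lies in one gadget and $r\ge1$, we split each block by $i_0$ and keep the hubs apart. This gives at most $3h+3<H$ parts of diameter at most $1/2$.
- If $r<1$, then $Z$ lies in one block and $r=2^{-j}$ with $1\le j\le t$. Its strings agree before position $j$, and we split them by $i_j$. □

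Call a gadget *planted* if blocks 1 and 2 each have $g$ elements of level 0, block 0 has one element $q$ of level 0, and all other block elements have level 1. Call it *plain* if it has no element of level 0.

**Lemma 2.** *A planted gadget can be served at cost 1 by four centers, and a plain gadget by five. Let $\lambda\in\{1,2\}$. Suppose that a plain gadget has more than $L$ elements of level at least $\lambda$ in each of zones 1 and 2, and at least one in zone 0. Then every clustering of cost below $1+(\lambda+1)\delta$ has at least five centers in that gadget.*

*Proof.* In a planted gadget, $q$ serves the $2g+1\le L$ elements of level 0. Each hub serves the rest of its zone, which has at most $L$ elements. In a plain gadget, we open two centers at each of hubs 1 and 2, and one at hub 0.

In a plain gadget, an element of level at least $\lambda$ is at distance at least $1+(\lambda+1)\delta$ from everything outside its zone. So zones 1 and 2 need two centers each, and zone 0 needs one. □

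**Theorem 1.** *Let $k\ge19$, $H\ge64$, $t\ge0$ and $s\le H^{t+1}k/1500$. On instances with half-coverage constant at most $H$, every deterministic one-round algorithm of size $s$ has factor at least $1+3\delta$. Every randomized one has factor at least $1+2\delta$.*

*Proof.* Take $M=\lfloor(k+1)/5\rfloor$ gadgets and $k+1-5M$ single elements. Then $M\ge4$ and $M\ge k/6$, so $s\le MN/50$. If one gadget is planted and the others are plain, then $R\le1$ by Lemma 2.

Any choice of $k$ centers leaves some component *deficient*: a gadget with at most four centers, or a single element with none. A deficient single element forces cost at least 40.

*Deterministic algorithms.* Put $g=\lfloor N/4\rfloor$, so that $g-1\ge N/8$. Call a gadget *light* if at most $g-2$ of its block elements are sent. At most $3s/(g-1)\le M/2$ gadgets are not light, so at least two are light.

Give level 2 to all block elements of the gadgets that are not light. Give level 1 to the sent block elements of the light gadgets. This fixes all distances between sent elements, and hence the output. Choose a deficient component for this output.

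Now plant a light gadget other than the deficient component, taking its level-0 elements among the unsent ones. In every other light gadget, give level 2 to all unsent block elements. Each plain gadget then has at least $N-g+2>L$ elements of level 2 in each of blocks 1 and 2, and at least one in block 0. By Lemma 2 with $\lambda=2$, the deficient component forces cost at least $1+3\delta$.

*Randomized algorithms.* Put $g=1$. Plant a uniformly random gadget, choosing its three level-0 elements uniformly in their blocks. Give level 1 to all other block elements.

Fix the coins, and hence the sent sets. A level-0 element is sent with probability at most $3s/(M(N-1))\le1/15$. Otherwise, the output is a fixed list of centers, namely the output when all block elements have level 1. Fix a deficient component of that list. By Lemma 2 with $\lambda=1$, the list has cost below $1+2\delta$ only if this component is the planted gadget. The success probability is therefore at most $1/15+1/M<1/3$. Averaging over the coins completes the proof. □

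For $t=0$ these instances have $n=\Theta(Hk)$, which gives the $\Omega(n)$ bounds for general metrics. Next we show that small randomized algorithms do no better than deterministic ones.

**Theorem 2.** *Let $k$ be a sufficiently large multiple of 9. In general metrics, every randomized one-round algorithm of size at most $(k\log_2k)/200$ has factor at least 7.*

*Proof.* Take $t=0$, $N=k$, $g=\lfloor N/4\rfloor$ and $M=2k/9$ gadgets. Independently in each block, mark a uniformly random set of $g-2$ elements. Plant a uniformly random half of the gadgets, using unmarked elements for level 0. In the other gadgets, marked elements get level 1 and unmarked block elements get level 2. Then $R\le1$.

At cost below 7, every plain gadget needs five centers by Lemma 2. Every planted gadget needs four, because it has more than $3L$ elements. Since $k=9M/2$, a successful output identifies the planted gadgets exactly.

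Fix the coins. At least $M/2$ gadgets have at most $c=\frac16\log_2k$ sent block elements. Call a gadget *opaque* if all its sent block elements are marked. Each of those gadgets is opaque, independently, with probability at least

$$\Big(\frac{g-2-c}{N}\Big)^c\ge8^{-c}=k^{-1/2}.$$

So with probability $1-o(1)$ there are at least $\sqrt k/20$ opaque gadgets, including both planted and plain ones.

Condition on all marks, and on the levels in the gadgets that are not opaque. This determines the output. The planted opaque gadgets remain a uniformly random subset, of known size, of the opaque gadgets. Hence the success probability is at most $20/\sqrt k+o(1)$. □

Finally, we consider the framework of [12]. In a *coreset algorithm*, each machine moves all its demand onto the elements that it sends. The central machine then takes the centers of an arbitrary $\beta$-approximate clustering of the resulting instance.

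**Theorem 3.** *Let $\beta\ge1$, $H\ge64$ and $t\ge0$. On instances with $k=5$ and half-coverage constant at most $H$, no deterministic coreset algorithm of size at most $H^{t+1}/10$ guarantees a factor below $\beta+(2\beta+1)\delta$.*

*Proof.* Take one gadget with $g=1$, and one further element $z$ of demand 1. Put each block, each hub and $z$ on its own machine. At most $N/2$ elements of each block are sent, so we can plant the gadget using unsent elements for level 0.

Let $a=\beta(1+2\delta)$. Place $z$ at distance $a+\delta$ from the level-0 elements, and at distance $a$ from the others. These two classes are at least $\delta$ apart, and the gadget has diameter at most $2+3\delta\le2a$. So this is a metric. The half-coverage argument of Lemma 1 applies with $z$ as one more part, and $R\le1$.

Sent elements of different zones are at least $1+2\delta$ apart, and at least that far from $z$. Serving the coreset at a smaller cost would take $2+2+1+1>5$ centers. Thus opening all five centers at $z$, at cost $a$, is $\beta$-approximate for the coreset. On the input, these centers have cost $a+\delta$. □

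## 4 Matching Algorithms

Both algorithms rely on the following packing bound. Its case $t=0$ is standard [6, 11].

**Lemma 3.** *Every subset of $S$ whose pairwise distances exceed $\delta R$ has at most $K$ elements.*

*Proof.* Let $P$ be the part of such a subset within distance $R$ of one optimal center $q$. If $t=0$, then $|P|\le1$.

If $t\ge1$, applying Definition 1 $t$ times covers $P\cup\{q\}$ by $H^t$ balls of radius $\delta R$ centered in that set. A ball centered in $P$ contains only one element of $P$. The set $P'$ of elements of $P$ within $\delta R$ of $q$ has diameter at most $2\delta R$. So $\mathrm{OPT}(P',H)\le\delta R$, which gives $|P'|\le H$. Therefore $|P|\le H^t+H\le2H^t$. Summing over the $k$ optimal centers proves the lemma. □

Each machine picks $K$ elements (or all, if it has fewer) by the furthest-point rule of Gonzalez [6]. Let $f(x)$ be the nearest element to $x$ picked by its machine, and let $T$ be the set of all picked elements. Then

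$$d(x,f(x))\le\delta R\qquad\text{for all }x\in S.\tag{1}$$

Otherwise, $x$ and the $K$ picks would be pairwise more than $\delta R$ apart. Let $w'$ be the demands on $T$ obtained by moving each $x$ to $f(x)$.

The deterministic algorithm is that of [12], with (1) in place of their bound on the local radius.

**Theorem 4.** *There is a deterministic coreset algorithm of size $K$ with factor $\beta+(2\beta+1)\delta$. In particular, factor $1+3\delta$ is achievable with size $K$, in polynomial time for fixed $k$.*

*Proof.* Apply $f$ to both the elements and the centers of an optimal clustering. By (1), this gives a clustering of $(T,w')$ of cost at most $(1+2\delta)R$. The central machine finds one of cost at most $\beta(1+2\delta)R$. Returning each unit of demand to its original element adds at most $\delta R$. For $\beta=1$, we try all lists of centers and compute assignments by maximum flow. □

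Randomization removes one of the three losses of $\delta R$. The difficulty is that capacities must hold exactly, while samples give only approximate counts. We divide the input into groups in which enlarging a radius by $\delta R$ gains more demand than the sampling error. Decomposing into expanders and then sampling is a known technique for graphs [9, 14]. Here we use vertex expansion in a distance graph.

Let $\Lambda=\lceil\log_2(2kL)\rceil$ and $\phi=1/(4\Lambda)$. Let $r_i$ be the least radius such that $S_i$ has no $K+1$ elements pairwise more than $r_i$ apart. By Lemma 3, $r_i\le\delta R$. Call two elements of $S_i$ *adjacent* if their distance is at most $r_i$. Every element is adjacent to itself.

**Lemma 4.** *The set $S_i$ can be partitioned into groups $G$, with numbers $\tau_G>0$, such that $\sum_Gw(G)/\tau_G\le4K\Lambda$ and:*

*(a) every element of $G$ is adjacent to demand at least $\tau_G$ in $G$;*

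*(b) if no element of $Y\subseteq G$ is adjacent to an element of $Z\subseteq G$, then $w(G\setminus(Y\cup Z))\ge\phi\min\{w(Y),w(Z)\}$.*

*Proof.* Let $X$ be the set of elements not yet grouped, and put $\tau=w(X)/(4K)$. In the adjacency graph on $X$, apply the following rules as long as possible.

1. Delete an element whose remaining adjacent demand is less than $\tau$.
2. If a connected component $G$ violates (b) for some $Y$ and $Z$, delete $G\setminus(Y\cup Z)$.

Scan the elements deleted by rule 1 in order of deletion, selecting each one that is not adjacent to an earlier selection. At most $K$ are selected. Each accounts for demand less than $\tau$, counting itself and its later neighbors. So rule 1 deletes demand at most $w(X)/4$.

When rule 2 is applied, charge $\phi$ to each unit of demand in the lighter of $Y$ and $Z$. The demand of that unit's component at least halves, so each unit is charged at most $\Lambda$ times. Thus rule 2 also deletes demand at most $w(X)/4$.

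The surviving components become groups with $\tau_G=\tau$. They contribute at most $4K$ to the sum. We repeat on the deleted elements, whose demand is at most $w(X)/2$. There are at most $\Lambda$ phases. □

From each group $G$, draw $\lceil c_0k\Lambda^3w(G)/\tau_G\rceil$ independent samples with probabilities proportional to demand, where $c_0$ is a large absolute constant. Give the samples equal weights summing to $w(G)$, and let $\hat w(Z)$ be the sample weight in $Z$.

Write $G(B,\rho)$ for the elements of $G$ within distance $\rho$ of a set $B$. For a fixed $Z\subseteq G$, the Chernoff bound shows that

$$|\hat w(Z)-w(Z)|\le\tfrac{\phi}{4}\max\{\tau_G,w(Z)\}\tag{2}$$

fails with probability at most $2e^{-c_0k\Lambda/768}$. Over all groups, all $B\subseteq S$ with $|B|\le k$, and all $\rho$, there are at most $n^{k+2}$ nonempty sets $G(B,\rho)$. Also $n\le2^\Lambda$. So with probability at least $2/3$, inequality (2) holds for all these sets and their complements in their groups. We assume this from now on.

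For a group $G\subseteq S_i$, put $Y=G(B,\rho)$ and $Y'=G(B,\rho+r_i)$, and define

$$e(G,B,\rho)=\begin{cases}0&\text{if }\hat w(Y')<\tau_G/2,\\ w(G)&\text{if }\hat w(G\setminus Y)<\tau_G/2,\\ \frac12\big(\hat w(Y)+\hat w(Y')\big)&\text{otherwise.}\end{cases}$$

The first two cases exclude each other, since $w(G)\ge\tau_G$. The central machine can compute $e$ whenever $B\subseteq T$.

**Lemma 5.** *If $|B|\le k$, then $w(Y)\le e(G,B,\rho)\le w(Y')$.*

*Proof.* Every element of $G$ adjacent to $Y$ lies in $Y'$.

In the first case, (2) gives $w(Y')<\tau_G$, so $Y$ is empty by (a). In the second case, (2) gives $w(G\setminus Y)<\tau_G$. Then every element of $G$ is adjacent to $Y$ by (a), so $Y'=G$. The claim follows in both cases.

In the third case, both $\hat w(Y')$ and $\hat w(G\setminus Y)$ are at least $\tau_G/2$. By (2), each is at most twice the corresponding true demand. If $Y=\emptyset$, this gives $e=\hat w(Y')/2\le w(Y')$. If $Y'=G$, it gives $w(G)-e=\hat w(G\setminus Y)/2\le w(G\setminus Y)$.

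It remains to consider $Y\ne\emptyset$ and $Y'\ne G$. Put

$$\gamma=w(Y')-w(Y),\qquad\mu=\min\{w(Y'),\,w(G\setminus Y)\}.$$

By (a), $\mu\ge\tau_G$. Applying (b) to $Y$ and $G\setminus Y'$ gives $\gamma\ge\phi(\mu-\gamma)$, so $\gamma\ge\phi\mu/2$. A set and its complement have the same absolute sampling error. For each of $Y$ and $Y'$, the set or its complement has demand at most $\mu$. By (2), both errors are at most $\phi\mu/4\le\gamma/2$. Hence $e$ is within $\gamma/2$ of the midpoint of $w(Y)$ and $w(Y')$. □

**Algorithm 1** Randomized Balanced $k$-Center

1. Machine $i$ sends its $K$ furthest-point picks and the radius $r_i$. For each group $G$, it sends $w(G)$, $\tau_G$ and the samples.
2. The central machine finds the least $\rho$ for which there are centers $c_1,\dots,c_k\in T$ and nonnegative integers $a(G,j)$ satisfying, for all $G$, $j$ and $J\subseteq[k]$,
$$\sum_ja(G,j)=w(G),\qquad\sum_Ga(G,j)\le L,\qquad\sum_{j\in J}a(G,j)\le e(G,\{c_j:j\in J\},\rho).$$
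3. It returns the centers and the numbers $a(G,j)$.
4. For each of its groups $G$, machine $i$ assigns $a(G,j)$ units to $c_j$, minimizing the largest distance.

**Theorem 5.** *With unrestricted running time, Algorithm 1 has factor $1+2\delta$ and size $O(Kk\log^4(2kL))$.*

*Proof.* The size follows from Lemma 4. Step 2 depends on $\rho$ only through comparisons of known distances with $\rho$ and $\rho+r_i$, so finitely many values need testing.

Let $q_1,\dots,q_k$ be optimal centers. Take $c_j=f(q_j)$, and let $a(G,j)$ be the demand of $G$ that $q_j$ serves. By (1), this demand lies within $(1+\delta)R$ of $c_j$. The left inequality of Lemma 5 therefore shows that step 2 finds $\rho\le(1+\delta)R$.

By the right inequality, the numbers found satisfy Hall's condition in each group at radius $\rho+r_i$. They sum to $w(G)$, so step 4 assigns all demand within $\rho+r_i\le(1+2\delta)R$. □

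**Corollary 1.** *Fix $k\ge19$ and a non-integer $\sigma>0$, and let $t=\lfloor\sigma\rfloor$. For all sufficiently large $H$, consider instances with half-coverage constant at most $H$ and $L\le H^{\sigma+1}$. With unrestricted running time, the optimal factor for one-round algorithms of size $H^\sigma$ is exactly $1+3\delta_t$ without randomization, and exactly $1+2\delta_t$ with it.*

*Proof.* Combine Theorems 1, 4 and 5. The instances of Theorem 1 have $L\le H^{t+1}$. □

## 5 Polynomial Time in General Metric Spaces

We now take $t=0$. With $\beta=5$, Theorem 4 gives factor 27. We do better by adapting the flow and tree argument of Khuller and Sussmann [10]. The gain comes from the fact that an element of $T$ is within $R$ of an optimal center, even though the demand it represents may be served from distance $3R$.

**Algorithm 2** Central step for a guess $r$

Join elements of $T$ at distance at most $6r$, and process each connected component as follows.

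1. Start a set $P$ with any element, the root. While some element is more than $2r$ from $P$, add such an element that is joined to one within $2r$ of $P$. Its *parent* is an earlier member within $8r$.
2. By maximum flow, assign as much demand as possible to $P$ within distance $4r$, with at most $L$ units per member.
3. Fill every member up to $L$ with dummy demand. Then give each unassigned unit to a member within $2r$. Call what a member now holds its *own* demand.
4. Process children before parents. A non-root member opens as many full centers as its own and received demand allow. It passes the remainder to its parent, choosing these fewer than $L$ units from its own demand. The root opens just enough centers for all that it holds.

**Theorem 6.** *In general metrics, there is a deterministic polynomial-time one-round algorithm of size $k$ with factor 14.*

*Proof.* Algorithm 2 moves demand by at most $4r+8r$. We show that it opens at most $k$ centers when $r=R$.

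By (1), the optimal clustering induces an assignment of $(T,w')$ to the optimal centers within distance $3R$. So each optimal center serves only one component. Fix a component $T'$. For $p\in P$, choose an optimal center $q_p$ that serves a unit of the original demand of $p$. These centers are distinct, since members of $P$ are more than $2R$ apart. In the induced assignment, $q_p$ serves only elements within $4R$ of $p$.

Let $P_0$ be the smallest subset of $P$ with the following two properties. It contains all members not saturated in step 2. Whenever it contains $p$, it contains every member that receives flow from an element within $4R$ of $p$.

Let $T_0$ be the set of elements within $4R$ of $P_0$. All demand of $T_0$ is assigned in step 2, since otherwise there is an augmenting path. This demand goes to $P_0$, and $P_0$ receives nothing else in that step. The dummy demand therefore totals $|P_0|L-w'(T_0)$. All opened centers but one are full, so their number is

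$$|P_0|+\big\lceil w'(T'\setminus T_0)/L\big\rceil.$$

The optimum uses at least this many centers on $T'$, because the centers $q_p$ with $p\in P_0$ serve nothing in $T'\setminus T_0$.

Only $O(|T|^2)$ guesses behave differently. We try them all, and keep the cheapest result with at most $k$ centers. Its cost on $T$ is at most $12R$, and (1) adds $2R$. □

We turn to the lower bound. Let $\Gamma=(V,E)$ be a graph with $\nu$ vertices, and let $\kappa,\ell\le\nu$ satisfy $\kappa\ell\ge\nu$. A *$j$-hop solution* places at most $\kappa$ centers on $V$, with repetition allowed. It assigns each vertex to a center within $j$ hops, with at most $\ell$ vertices per center.

Given a size bound $s$, put

$$g=\nu(4s+8),\quad L=\ell g+1,\quad M=4\nu+1,\quad k=M(4\nu+\kappa)+4\nu.$$

We build $M$ copies of the following structure, with unit demands. Each vertex has a *client zone* and a *host zone*. Each zone has a *front block* and a *back block*, and each block has its own hub. A client front has $g+s+1$ elements, a host front has $s+1$, and a back block has $2L-s-3$.

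We call the blocks and hubs *sites*, and place each site on its own machine. Let $D$ be the shortest-path metric on sites given by these edges:

| Edge | Length |
|---|---|
| a block and its hub | 1 |
| a back block and the front hub of its zone | 3 |
| the client front of $u$ and the host front of $v$ in one copy, for $u,v$ within one hop | 5 |
| the client fronts of $u\ne v$ in one copy, for $u,v$ within two hops | 6 |
| front blocks in different copies | 20 |

Every block will have all pairwise distances 2. So a deterministic algorithm sends a fixed subset of it. Call the sent elements and all hubs *exposed*.

Each copy is either *active* or *inactive*. In an active copy, we use a 1-hop solution to designate some unsent elements as *special*:

- For each vertex $v$ carrying a center, one element $q_v$ of its host front is special.
- For each vertex $u$, if $u$ is assigned to a center at $v$, then $g$ elements of the client front of $u$ are special. Their *server* is $q_v$.
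- In each back block, $L-s-2$ elements are special. Their server is the front hub of the zone.

An inactive copy has no special elements.

The metric $d$ is the shortest-path metric of the following graph. Elements of one block are joined with length 2. Exposed elements of different sites are joined with length given by $D$. Each non-special block element is joined to its hub with length 1, and each element with a server is joined to its server with length 1. Distances within blocks are indeed 2, since all lengths are at least 1 and no unit edge lies inside a block.

**Lemma 6.** *If $x$ and $y$ are non-special elements at sites $X$ and $Y$, then $d(x,y)\ge D(X,Y)$. Hence the output of the algorithm does not depend on which copies are active.*

*Proof.* We define a potential $\pi$ that changes along each edge by at most the length of that edge. A non-special element at site $Z$ gets potential $D(Z,Y)$.

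For $q_v$, consider the interval of radius 2 around the potential of its host front, and the intervals of radius 3 around those of the client fronts that it serves. The edges of lengths 5 and 6 make these intervals intersect pairwise. So they have a common point, which we take as $\pi(q_v)$.

If a block $Z$ has elements with a server, the potential of that server is now within 3 of $D(Z,Y)$. Give these elements a common potential within 1 of the server's and within 2 of $D(Z,Y)$. Every edge satisfies the requirement, so $d(x,y)\ge\pi(x)-\pi(y)=D(X,Y)$.

In particular, exposed elements of different sites are at exactly the distance given by $D$. □

**Lemma 7.** *Suppose that a deterministic polynomial-time algorithm has size at most $s$ and factor $\rho$ on these instances, and that $\Gamma$ has a 1-hop solution. In time polynomial in $\nu$ and $s$, we can find a 2-hop solution if $\rho<11$, and a 1-hop solution if $\rho<8$.*

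*Proof.* Run the algorithm with all copies inactive, which requires no knowledge of a solution. Since $k<M(4\nu+\kappa+1)$, some copy receives at most $4\nu+\kappa$ centers.

For the analysis, leave this copy inactive and make all others active. By Lemma 6, the output is unchanged. An active copy can be served at cost 1 by $4\nu+\kappa$ centers: one at each hub, and those of the 1-hop solution at the elements $q_v$. The inactive copy can be served by $8\nu$ centers, two at each hub. So $R\le1$, and the output has cost at most $\rho$.

Consider the inactive copy. Let $x$ be an unsent element of a zone with front block $F$, and let $y$ lie at a site $Y$ of another zone of this copy. A path from $x$ starts with an edge to its block or its hub. Also, paths between sites leave a zone only through $F$. By Lemma 6,

$$d(x,y)\ge\begin{cases}2+D(F,Y)&\text{if }x\in F,\\ 6+D(F,Y)\ge11&\text{if }x\text{ is in the back block.}\end{cases}$$

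Other copies are at distance at least 20.

Each back block has at least $2L-2s-3>L$ unsent elements, which must be served in their own zone. So each zone $Z$ has $2+b_Z$ centers with $b_Z\ge0$, and $\sum_Zb_Z\le\kappa$. Place $b_Z$ centers on the vertex of $Z$.

Put $j=1$ if $\rho<8$, and $j=2$ otherwise. An unsent element of the client front $F$ of $u$ is served in its own zone or at a site $Y$ with $D(F,Y)\le\rho-2$. Such a site lies in a zone of a vertex within $j$ hops of $u$.

For $A\subseteq V$, let $\mathcal Z$ consist of all zones of vertices within $j$ hops of $A$, and put $b=\sum_{Z\in\mathcal Z}b_Z$. The capacity constraints give

$$L\,(2|\mathcal Z|+b)\ge|\mathcal Z|\,(2L-2s-3)+g|A|.$$

Since $|\mathcal Z|\le2\nu$ and $b\le\nu$,

$$\ell gb\ge g|A|-\nu(4s+7)>g(|A|-1).$$

Thus $\ell b\ge|A|$ for every $A$. By Hall's theorem, the placed centers give a $j$-hop solution, which a maximum flow finds. □

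**Theorem 7.** *Fix $c,\varepsilon>0$. Suppose that a deterministic polynomial-time one-round algorithm of size at most $(km)^cn^{1-\varepsilon}$ has factor $\rho$ in general metrics with unit demands. If $\rho<8$, then P = NP. If $\rho<11$, then the centralized problem with unit demands has a polynomial-time 2-approximation.*

*Proof.* In the construction, $k$ and $m$ are polynomial in $\nu$ and independent of $s$, while $n=O(\nu^4s)$. Taking $s$ to be a sufficiently large fixed power of $2\nu$ ensures that $(km)^cn^{1-\varepsilon}\le s$. So Lemma 7 applies.

For $\ell=\nu$, a 1-hop solution is a dominating set of size at most $\kappa$. This proves the first claim.

For the second, we may assume that the number of centers and the capacity are at most the number of elements. For every distance $r$ of the centralized instance, apply Lemma 7 to the graph that joins elements within distance $r$. When $r$ is the optimal cost, we obtain a clustering of cost at most $2r$. We return the cheapest clustering found. □

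## 6 Conclusion

With unrestricted running time, we determined the optimal one-round factors for balanced $k$-center at sizes between consecutive powers of the half-coverage constant, apart from windows around those powers. Two gaps remain. For deterministic polynomial-time algorithms in general metrics, we only place the optimal factor between 8 and 14, assuming P ≠ NP. For randomized algorithms, the size needed to beat 7 lies between $\Omega(k\log k)$ and $O(k^2\log^4(2kL))$.
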